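# Can Private Stacking Discover Its Own Feature Importance?

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy-preserving stacking trains one model on each of $K$ feature groups and divides the privacy budget by importance weights supplied in advance. We ask whether the low-level learners can find the important groups themselves by talking in public. Under $\epsilon$-differential privacy, we show that any such conversation on $n$ records, however long, can be reproduced exactly by reading at most $\epsilon n$ groups on average. The cost of deciding any property of the set of important groups is, up to a constant, its noisy decision tree complexity divided by $\epsilon$. Under $(\epsilon,\delta)$-differential privacy, detecting an important group costs $\Theta(L\log(1+K/L)/\epsilon)$, where $L=\log(1/\delta)$. Finally, we apply these results to stacking with one informative group of dimension $m$. The optimal sample size under pure privacy is $\Theta(m/\epsilon)$ when the group is known. When it is unknown, this becomes $\Theta(mK/\epsilon)$ without interaction and $\Theta((m+K)/\epsilon)$ with interaction, even for an ideal high-level model.

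## 1 Introduction

Sensitive records often consist of many groups of features, such as questionnaires, laboratory tests and scans, which may be kept by different organizations. Differential privacy [Dwork et al., 2006] protects a record as a whole. All the groups therefore draw on one privacy budget.

Yao et al. [2019] proposed a stacking method for feature-partitioned data, called PST-F. It fits a private logistic regression [Chaudhuri et al., 2011] on each group and combines the predictions with a high-level model. Group $k$ receives a share $q_k$ of the budget, and accuracy improves when informative groups receive larger shares. However, the privacy guarantee requires these shares to be independent of the data. In their diabetes application, doctors provide them.

What if no expert is available? A natural remedy is interaction. The learners could publish rough evaluations, discard unpromising groups, and move the remaining budget to the others. A curator who processes all features jointly can select among $K$ groups with $O(\log K/\epsilon)$ records. One may hope that a long enough conversation, analyzed carefully enough, does as well.

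In this paper, we determine what such conversations can achieve. We place no restriction on the number of rounds, the noise distribution, or the method of privacy accounting.

- Under pure privacy, every protocol can be simulated exactly by reading at most $\epsilon n$ groups on average (Theorem 3). For questions about which groups are important, protocols are equivalent to noisy decision trees (Theorem 5).
- Under approximate privacy, we find the optimal joint dependence on $K$ and $\delta$ for detecting an important group. We also determine the cost of every total Boolean property of sufficiently large decision tree depth (Theorems 6 and 7).
- For stacking, interaction changes the price of unknown importance from a factor $K$ to an additive $K/\epsilon$, and this is optimal under pure privacy (Theorem 8).

**Notation.** Vectors are in boldface, $\mathrm{TV}$ is total variation distance, and $a_+=\max(a,0)$. The letters $c,C$ denote positive absolute constants. We assume $0<\epsilon\le1$. For $0<\delta\le 1/e$, put
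$$L=\ln(1/\delta),\qquad \Psi(K)=L\ln(1+K/L).$$
Note that $\ln(1+K)\le\Psi(K)\le K$, and that $\Psi(K)\to K$ as $\delta\to0$.

## 2 Related Works

### 2.1 Differential Privacy

**Definition 1** ([Dwork and Roth, 2014]). A mechanism with output law $P_{\mathcal D}$ is $(\epsilon,\delta)$-private if $P_{\mathcal D}(E)\le e^\epsilon P_{\mathcal D'}(E)+\delta$ for all events $E$ and all data sets $\mathcal D,\mathcal D'$ of size $n$ that differ in one record. It is $\epsilon$-private if $\delta=0$.

For data sets that differ in $b$ records, iterating the definition gives
$$P_{\mathcal D}(E)\le e^{b\epsilon}\big(P_{\mathcal D'}(E)+b\delta\big).\tag{1}$$
A statistic is *1-sensitive* if replacing one record changes it by at most one.

**Proposition 1** ([McSherry and Talwar, 2007]). Given 1-sensitive scores on a finite set $\mathcal H$, the exponential mechanism is $\epsilon$-private. With probability at least $1-\beta$, it returns an element whose score is within $(2/\epsilon)\ln(|\mathcal H|/\beta)$ of the maximum.

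### 2.2 Decision Tree Complexity

Let $\varphi$ be a Boolean function on a subset of $\{0,1\}^K$. It is *total* if it is defined everywhere. A *noisy query* to $z\in\{0,1\}^K$ returns a chosen bit $z_k$, flipped independently with probability $1/3$. We use three measures.

- $\mathsf N(\varphi)$ is the least worst-case number of adaptive noisy queries with which a randomized algorithm computes $\varphi$ with error at most $1/3$.
- $\mathsf D(\varphi)$ is the least depth of a deterministic, noiseless decision tree for $\varphi$.
- $\mathsf{bs}(\varphi)$ is the maximum, over inputs, of the number of disjoint coordinate sets such that flipping any one set gives an input with the opposite value.

**Proposition 2.** (i) [Feige et al., 1994] For $1\le s\le K/2$, the function "at least $s$ bits are one" has $\mathsf N=\Theta(K\log(s+1))$. (ii) [Beals et al., 2001] Every total $\varphi$ satisfies $\mathsf D(\varphi)\le\mathsf{bs}(\varphi)^3$.

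### 2.3 Multi-Party Learning and Private Selection

McGregor et al. [2010] proved lower bounds for two-party private protocols. Kairouz et al. [2015] showed that interaction is useless when each party has one bit and its own fixed budget. Auddy et al. [2026] quantified the value of interaction in two-server vertical regression, again with a budget for each server. In our setting, many parties share one budget, and its division may depend on the conversation.

Lower bounds for selecting one item with a curator are logarithmic in $K$ [Steinke and Ullman, 2017]. Asi et al. [2026] proved an $\Omega(\sqrt K/\epsilon)$ bound for Gaussian aggregate queries whose privacy is certified by composition. Their queries may span all features, so their model and ours are incomparable.

Closest to our question, Liu and Talwar [2019] and Cohen and Lyu [2023] observed that particular selection and testing procedures with independent noise lose a factor $K$ under pure privacy and a factor $\log(1/\delta)$ under approximate privacy. Those examples do not exclude better procedures. Our bounds cover all feature-partitioned protocols, and show that the two logarithmic costs must multiply.

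Two of our proofs adapt ideas from query complexity. Lazy simulation with two candidate inputs appears in [Gavinsky et al., 2019; Ben-David et al., 2022], and Algorithm 1 is a many-input version of the coupling in the latter. Ben-David and Blais [2020] use random walks to convert between noisy oracles. Separating a data-independent component from a private mechanism is also a known device [Balle et al., 2019; Joseph et al., 2019].

## 3 Interactive Feature Partitioning

A record is $(\mathbf x_{(1)},\dots,\mathbf x_{(K)},y)\in\mathcal X_1\times\dots\times\mathcal X_K\times\{\pm1\}$. A data set is $\mathcal D=(\mathcal F_1,\dots,\mathcal F_K,\mathbf y)$, where $\mathcal F_k\in\mathcal X_k^n$. As in PST-F, learner $k$ sees $\mathcal F_k$ and the labels.

**Definition 2.** A *feature-partitioned (FP) protocol* is a finite rooted tree. Each internal node $v$ belongs to a learner $k$, who moves to a child $u$ with probability $p(u\mid v,\mathcal F_k,\mathbf y)$. The leaf reached is the *transcript*, and it determines the output. The protocol is private if the transcript law $P_{\mathcal D}$ satisfies Definition 1. It is *one-shot* if, after a public data-independent coin toss, each learner sends one message without seeing the other messages.

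The tree may be arbitrarily large. A learner's private coins and memory are covered by conditioning on its earlier messages. The low-level stage of PST-F, with outputs stored in finite precision, is one-shot. The definition excludes secrets shared between learners, and Remark 2 shows that this matters.

Fix the labels. Let $f_k(v,\mathcal F)$ be the product of learner $k$'s transition probabilities on the path to $v$ when it holds $\mathcal F$. The probability of reaching $v$ has the standard product form
$$P_{\mathcal D}(v)=\prod\nolimits_k f_k(v,\mathcal F_k).\tag{2}$$

### 3.1 Feature Partitioning with Pure Privacy

**1). Number of Groups Used.** Algorithm 1 knows the labels, but must *open* a group before using its features. It relies on the quantities
$$g_k(v)=\inf_{\mathcal F}f_k(v,\mathcal F),\qquad e_k(v)=f_k(v,\mathcal F_k)-g_k(v).$$
Only $e_k$ requires group $k$ to be open.

> **Algorithm 1: Lazy simulation.** Start at the root with all groups closed. At a node $v$ of learner $k$:
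> 1. If group $k$ is closed, move to each child $u$ with probability $g_k(u)/g_k(v)$. With the remaining probability, open the group and go to step 2.
> 2. If group $k$ is open, move to a child $u$ with probability proportional to $e_k(u)$.
>
> Repeat until a leaf is reached.

**Theorem 3.** For every $\epsilon$-private FP protocol and every $\mathcal D$, the output of Algorithm 1 has law exactly $P_{\mathcal D}$. The number of opened groups is stochastically dominated by a Poisson variable of mean $\epsilon n$.

The bound depends neither on $K$ nor on the number of rounds. It implies that every protocol has importance weights, whether or not it was designed with them.

**Corollary 4.** For every $\epsilon$-private FP protocol and every $\mathcal D$, there are $q_k\ge0$ with $\sum_kq_k\le1$ such that
$$\mathrm{TV}(P_{\mathcal D},P_{\mathcal D'})\le\epsilon n\sum\nolimits_{k\in S}q_k$$
whenever $\mathcal D'$ is obtained from $\mathcal D$ by arbitrarily changing the feature groups in a set $S$.

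**2). Cost of Testing Importance.** Let each group have a 1-sensitive score $s_k(\mathcal F_k,\mathbf y)$, such as the number of records that its best model classifies correctly. Fix a threshold $t$ and a margin $r>0$. Group $k$ is *weak* ($z_k=0$) if $s_k\le t$, and *strong* ($z_k=1$) if $s_k\ge t+r$. We write $\hat s_k=\min((s_k-t)_+,r)$.

A protocol *computes $\varphi$ with margin $r$* if it outputs $\varphi(z)$ with probability at least $2/3$ whenever all groups are weak or strong and $\varphi(z)$ is defined. Privacy is required on all data sets. When strong and weak groups differ by a constant in accuracy, $r=\Theta(n)$, so the margin measures sample size.

Our upper bounds hold for all 1-sensitive scores. Our lower bounds already hold for *agreement scores*. Here each group is one feature in $\{\pm1\}$, $s_k$ counts the records with $x_{(k)}=y$, and $t,r$ are any integers with $0\le t<t+r\le n$.

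**Theorem 5.** Let $\varphi$ be any partial or total Boolean function.

(i) If $r\ge\mathsf N(\varphi)/\epsilon$, some $\epsilon$-private FP protocol computes $\varphi$ with margin $r$.

(ii) For agreement scores, every such protocol has $r\ge c\,\mathsf N(\varphi)/\epsilon$.

**Remark 1.** Deciding whether at least $s\le K/2$ groups are strong thus needs margin $\Theta(K\log(s+1)/\epsilon)$. A curator needs only $O(1/\epsilon)$, by adding Laplace noise to the $s$th largest score. The case $s=1$, $r=n$ also shows that the mean $\epsilon n$ in Theorem 3 is optimal up to a constant.

### 3.2 Feature Partitioning with Approximate Privacy

When $\epsilon n$ exceeds $L$, inequality (1) says nothing about distant data sets, and the proof of Theorem 3 fails. We instead change a random set of groups a few records at a time. By (2), each transcript probability is log-concave in the probability of changing a group. The privacy loss of each step can therefore be recovered by slightly thinning the set.

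**1). Number of Influential Groups.**

**Theorem 6.** Consider an $(\epsilon,\delta)$-private FP protocol with $0<\delta\le(100n)^{-2}$. Let $\mathcal D,\mathcal D'$ be jointly random data sets that have the same labels and differ in at most $r$ records, where $1\le r\le n$ is an integer. Let $\mathcal D^k$ be $\mathcal D$ with its $k$th group taken from $\mathcal D'$. If $\mathbb E\,\mathrm{TV}(P_{\mathcal D},P_{\mathcal D^k})\ge1/3$ for every $k$, then
$$r\ge c\,\Psi(K)/\epsilon .$$

**2). Cost of Testing Importance.** Algorithm 2 attains this bound. It follows the noisy tests with public thresholds of Hardt and Rothblum [2010] and Cohen and Lyu [2023]. Its stopping rate is tuned to give $\log(1+K/L)$ in place of $\log K$. Its tree mode is essentially the between-thresholds test of Cohen and Lyu, used in the propose-test-release manner [Dwork and Lei, 2009].

> **Algorithm 2: Stop or pass.** Let $T$ bound the number of speakers. Put $\Phi(h)=2\ln h+8L\ln(h+L/T)$, and define $h(d)$ by
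> $$\Phi(h(d))=\Phi\big(1/(20T)\big)+\epsilon d .$$
> Speaker $k$ says "stop" with probability $1-e^{-h(d_k)}$, which ends the protocol. Otherwise it says "pass".
> - *Search mode.* Take $T=K$ and $d_k=\hat s_k$. The learners speak in order. Return the learner who stops, or "none".
> - *Tree mode.* Take $T=\mathsf D(\varphi)$ and $d_k=\min(\hat s_k,r-\hat s_k)$. Follow an optimal decision tree for $\varphi$. A speaker who passes also announces the bit $\mathbf 1[\hat s_k\ge r/2]$. Return the tree's answer, or fail if someone stops.

**Theorem 7.** Let $\varphi$ be nonconstant.

(i) Search mode is $(\epsilon,\delta)$-private. Suppose that $r\ge C\Psi(K)/\epsilon$ and all groups are weak or strong. With probability at least $9/10$, it returns a strong group if one exists, and "none" otherwise.

(ii) If $r\ge CL\ln(1+\mathsf D(\varphi))/\epsilon$, tree mode is $(\epsilon,\delta)$-private and computes $\varphi$.

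(iii) For agreement scores and $0<\delta\le(100n)^{-2}$, every $(\epsilon,\delta)$-private FP protocol computing $\varphi$ has $r\ge c\,\Psi(\mathsf{bs}(\varphi))/\epsilon$.

Hence, in the setting of (iii), the optimal margin for detecting a strong group is $\Theta(\Psi(K)/\epsilon)$. For every total $\varphi$ with $\mathsf D(\varphi)\ge L^4$, it is $\Theta(L\log\mathsf D(\varphi)/\epsilon)$.

**Remark 2.** One biased coin, shared by the learners and hidden from the observer, breaks the pure privacy lower bound. We use the known trick of mixing with a uniform output (see [Lin et al., 2025]). Put $u=1/(5(K+1))$. With probability $4/5$, run search mode with $\delta=\epsilon u$. Otherwise ignore the data and produce one of its $K+1$ transcripts uniformly. For each transcript $\tau$ and neighboring data sets,
$$\tfrac45P_{\mathcal D}(\tau)+u\le e^\epsilon\tfrac45P_{\mathcal D'}(\tau)+(1+\epsilon)u\le e^\epsilon\big(\tfrac45P_{\mathcal D'}(\tau)+u\big).$$
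The mixture is thus $\epsilon$-private. It succeeds with probability at least $0.72$ at margin $O(\log(2K/\epsilon)\log(2K)/\epsilon)$, whereas margin $\Omega(K/\epsilon)$ is necessary if all shared coins are public.

### 3.3 Application to Stacking

The high-level model in stacking sees all low-level predictions together. It might therefore seem that the search for important groups can be left to it. The following problem shows that it cannot.

Let $m\ge2$, and let the groups $\mathbf x_{(k)}$ be independent and uniform on the unit sphere of $\mathbb R^m$. The label is $y=\mathrm{sign}(\boldsymbol\theta^\top\mathbf x_{(k^*)})$ for an unknown group $k^*$ and unit vector $\boldsymbol\theta$. From $n$ independent records, the low-level stage outputs $\mathbf w_1,\dots,\mathbf w_K$. It *succeeds* if some function of
$$\big(\mathbf w_1^\top\mathbf x_{(1)},\dots,\mathbf w_K^\top\mathbf x_{(K)}\big)$$
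predicts $y$ with error at most $1/10$. This covers logistic low-level models with any regularizer. It also grants the high-level model unlimited data and no privacy constraint.

**Theorem 8.** Under $\epsilon$-privacy, the sample size needed to succeed with probability at least $2/3$ for every $(k^*,\boldsymbol\theta)$ is as follows.

| Low-level stage | Sample size |
|---|---|
| FP protocol that is told $k^*$ | $\Theta(m/\epsilon)$ |
| One-shot FP protocol | $\Theta(mK/\epsilon)$ |
| Arbitrary FP protocol | $\Theta((m+K)/\epsilon)$ |
| Curator using all features jointly | $O((m+\log K)/\epsilon)$ |

For $(\epsilon,\delta)$-private FP protocols, $O((m+\Psi(K))/\epsilon)$ records suffice. When $0<\delta\le(100n)^{-2}$, $\Omega(\Psi(K)/\epsilon)$ records are necessary.

The first and last rows are standard and are included for comparison. The second row applies to PST-F with any weights chosen without knowledge of $k^*$.

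## 4 Conclusion

Low-level learners can discover feature importance by public discussion, but under pure privacy they pay for every group they examine. Their power to test importance is that of a noisy decision tree. Approximate privacy reduces the cost of finding an important group from $K/\epsilon$ to $L\log(1+K/L)/\epsilon$, and no further. Under approximate privacy, we have not characterized partial functions or shallow total functions, nor the dependence on $m$ in Theorem 8. These are left for future work.

## A Proof

**Notation.** For agreement scores and $z\in\{0,1\}^K$, let $\mathcal D_z$ have all labels $+1$. Its $k$th feature is $+1$ in the first $t+rz_k$ records and $-1$ in the rest. Any two such data sets differ only in records $t+1,\dots,t+r$.

### A.1 Theorem 3 and Corollary 4

*Proof.* At a node $v$ of learner $k$, we have $\sum_uf_k(u,\mathcal F)=f_k(v,\mathcal F)$ for every $\mathcal F$, where $u$ ranges over the children. Hence $\sum_ug_k(u)\le g_k(v)$, and step 1 is valid. We claim that
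$$\Pr[\text{arrive at }v\text{ with open set }S]=\prod_{k\in S}e_k(v)\prod_{k\notin S}g_k(v).\tag{3}$$

This holds at the root, where $g_k=1$ and $e_k=0$. Assume it at a node $v$ of learner $k$, and fix the status of all other groups. Their factors do not change from $v$ to a child. Call their product $A$.

The probability of arriving at $u$ with $k$ closed is $Ag_k(u)$. The probability of executing step 2 is
$$A\Big(e_k(v)+g_k(v)-\sum\nolimits_ug_k(u)\Big)=A\sum\nolimits_ue_k(u).$$
So the probability of arriving at $u$ with $k$ open is $Ae_k(u)$. This proves (3), and also shows that zero denominators occur with probability zero. Summing (3) over $S$ gives (2), so the simulation is exact.

Now condition on a leaf $\tau$ with $P_{\mathcal D}(\tau)>0$. By (3), the groups are open independently. Group $k$ is closed with probability $e^{-\lambda_k}$, where $\lambda_k=\ln(f_k(\tau,\mathcal F_k)/g_k(\tau))$. The groups can be varied separately, so (1) and (2) give
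$$\sum\nolimits_k\lambda_k=\ln\frac{P_{\mathcal D}(\tau)}{\inf_{\mathcal D'}P_{\mathcal D'}(\tau)}\le\epsilon n,$$
where $\mathcal D'$ ranges over data sets with the same labels. The number of open groups thus has the law of $\sum_k\min(1,Y_k)$, with independent $Y_k\sim\mathrm{Poisson}(\lambda_k)$. This is dominated by $\mathrm{Poisson}(\epsilon n)$. Averaging over $\tau$ proves the theorem.

For the corollary, let $q_k$ be the probability of opening $k$ on $\mathcal D$, divided by $\epsilon n$. With the same coins, the runs on $\mathcal D$ and $\mathcal D'$ agree unless a group in $S$ is opened. A union bound finishes the proof. ∎

### A.2 Theorem 5

We first prove a simulation in each direction.

**Lemma 9.** An algorithm making at most $T$ noisy queries to $z$ can be run as a $(T/r)$-private FP protocol.

*Proof.* Make the algorithm's coins public. Learner $k$ answers a query by $1$ with probability $1/3+\hat s_k/(3r)$. For a weak or strong group, this is exactly a noisy query. Each answer has probability at least $1/3$, and replacing a record changes that probability by at most $1/(3r)$. The transcript probability therefore changes by a factor of at most $(1+1/r)^T\le e^{T/r}$. ∎

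**Lemma 10.** For every $\epsilon$-private FP protocol, there is an algorithm that samples exactly from $P_{\mathcal D_z}$ using at most $9\epsilon r$ noisy queries to $z$ in expectation.

*Proof.* By (1), a node is reachable on one $\mathcal D_z$ if and only if it is reachable on all of them. Delete the other nodes. Write $f_k(v,b)$ for the factor in (2) when $z_k=b$, and set $\ell_k(v)=\log_2(f_k(v,1)/f_k(v,0))$. Comparing the two inputs that maximize and minimize (2) gives
$$\sum\nolimits_k|\ell_k(v)|\le\epsilon r/\ln2.\tag{4}$$

For real $\ell$, let $\rho_0(\cdot\mid\ell)$ be the unique law on $\{\lfloor\ell\rfloor,\lceil\ell\rceil\}$ under which $2^j$ has mean $2^\ell$. Then $\rho_1(j\mid\ell)=2^{j-\ell}\rho_0(j\mid\ell)$ is also a probability law. Let $W_k$ be the number of answers $1$ minus the number of answers $0$ received so far for $z_k$. We maintain the invariant
$$\Pr[\text{arrive at }v\text{ with }W=(j_1,\dots,j_K)]=P_{\mathcal D_z}(v)\prod\nolimits_k\rho_{z_k}(j_k\mid\ell_k(v)).\tag{5}$$
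It holds at the root with $W=0$.

*One step.* The step is a Skorokhod embedding. Let $v$ belong to learner $k$. Write $\ell=\ell_k(v)$ and $\ell_u=\ell_k(u)$, and let $p_b(u)$ be the transition probability when $z_k=b$. Then $p_1(u)=2^{\ell_u-\ell}p_0(u)$. Define
$$\nu(j)=\sum\nolimits_up_0(u)\rho_0(j\mid\ell_u),\qquad\text{so that}\qquad\sum\nolimits_j2^j\nu(j)=2^\ell .$$
The laws on the finite support of $\nu$ that have this mean form a polytope. Its vertices have at most two atoms. Thus $\nu$ is a mixture of laws with the same mean, each supported on integers $\{a,a'\}$ with $a\le\ell\le a'$.

Draw $(a,a')$ from this mixture with fresh coins. By (5), $a\le W_k\le a'$. Query $z_k$ until $W_k\in\{a,a'\}$. If the final value is $j$, move to $u$ with probability $p_0(u)\rho_0(j\mid\ell_u)/\nu(j)$.

If $z_k=0$, the counter rises with probability $1/3$, so $2^{W_k}$ is a bounded martingale with mean $2^\ell$. A law on $\{a,a'\}$ is determined by this mean, so the final value has law $\nu$.

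If $z_k=1$, the probability of starting at $i$ is multiplied by $2^{i-\ell}$, and that of any path from $i$ to $j$ is multiplied by $2^{j-i}$. The final value then has law $2^{j-\ell}\nu(j)$.

In both cases, $(u,j)$ has probability $p_{z_k}(u)\rho_{z_k}(j\mid\ell_u)$, independently of the other counters. This preserves (5).

*Number of queries.* We have $\sum_j|j|\rho_b(j\mid\ell)\le2|\ell|$ for $b\in\{0,1\}$. For $|\ell|\ge1$, this follows from $|j|\le|\ell|+1$. For $0\le\ell<1$, it follows from $\rho_0(1\mid\ell)=2^\ell-1\le\ell$ and $\rho_1(1\mid\ell)\le2\rho_0(1\mid\ell)$. The remaining case follows from the symmetry $\rho_b(-j\mid-\ell)=\rho_{1-b}(j\mid\ell)$.

The total number $T$ of queries has finite mean, since the tree and all intervals are finite. Each query increases $\sum_k(2z_k-1)W_k$ by $1/3$ in conditional expectation. By optional stopping, (5) and (4),
$$\mathbb ET\le3\,\mathbb E\sum\nolimits_k|W_k|\le6\epsilon r/\ln2\le9\epsilon r.\qquad∎$$

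*Proof of Theorem 5.* Part (i) follows from Lemma 9. For (ii), abort the algorithm of Lemma 10 before it exceeds $108\epsilon r$ queries. By Markov's inequality, it computes $\varphi$ with error at most $1/3+1/12=5/12$. A majority vote over a constant number of runs reduces the error to $1/3$. Hence $\mathsf N(\varphi)\le C\epsilon r$. ∎

### A.3 Theorem 6

Put $J=\lceil r/\lfloor1/\epsilon\rfloor\rceil$, so that $1\le J\le2\epsilon r+1$.

**Lemma 11.** For every fixed pair $\mathcal D,\mathcal D'$ as in Theorem 6,
$$\sum\nolimits_k\mathrm{TV}(P_{\mathcal D},P_{\mathcal D^k})^2\le550\,Je^{8J/L}+K/20 .$$

*Proof.* Write $P=P_{\mathcal D}$. Split the differing records into $J$ batches, possibly empty, of sizes $b_j\le1/\epsilon$. Let $\mathcal F_k^j$ agree with $\mathcal F_k'$ on the first $j$ batches and with $\mathcal F_k$ elsewhere.

Let $Q_{p,j}$ be the transcript law when each group independently equals $\mathcal F_k^j$ with probability $p$, and $\mathcal F_k$ otherwise. By (2),
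$$Q_{p,j}(\tau)=\prod\nolimits_k\big[(1-p)f_k(\tau,\mathcal F_k)+pf_k(\tau,\mathcal F_k^j)\big].$$
Applying the weighted AM–GM inequality to each factor gives
$$Q_{\alpha p,j}(\tau)\ge Q_{p,j}(\tau)^\alpha P(\tau)^{1-\alpha},\qquad0<\alpha<1.\tag{6}$$
If the same random set of groups is used at levels $j-1$ and $j$, the resulting data sets differ only in batch $j$. Hence (1) gives
$$Q_{p,j-1}(E)\le e\,Q_{p,j}(E)+e\,b_j\delta.\tag{7}$$

*Thinning.* Set $\Lambda=\min(J,L/2)$, $\alpha=\Lambda/(\Lambda+2)$ and $p_j=\alpha^j$. Define
$$B_j=\{\tau:Q_{p_{j-1},j}(\tau)<e^{-2}Q_{p_{j-1},j-1}(\tau)\}.$$
By (7), $Q_{p_{j-1},j-1}(B_j)\le eb_j\delta/(1-e^{-1})\le5b_j\delta$. Let $G_j$ be the complement of $B_1\cup\dots\cup B_j$. We claim that
$$Q_{p_j,j}(\tau)\ge e^{-\Lambda}P(\tau)\qquad\text{for }\tau\in G_j.\tag{8}$$
For $j=0$, this holds because $Q_{1,0}=P$. If it holds for $j-1$, then $Q_{p_{j-1},j}\ge e^{-\Lambda-2}P$ on $G_j$. Now (6) gives (8), since $\alpha(\Lambda+2)=\Lambda$.

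It follows from (8) that $P(G_{j-1}\cap B_j)\le5e^\Lambda b_j\delta$. With $G=G_J$, summing over $j$ gives
$$P(G^c)\le5n\sqrt\delta\le1/20.\tag{9}$$

*Individual groups.* Let $p=p_J<1$. On the support of $P$, put
$$R_k=P_{\mathcal D^k}/P,\qquad \xi_k=p(R_k-1)>-1,\qquad V=\sum\nolimits_k(1-R_k)_+^2 .$$
There we have $Q_{p,J}=P\prod_k(1+\xi_k)$ and $Q_{p/2,J}=P\prod_k(1+\xi_k/2)$. For $\xi>-1$,
$$\frac{1+\xi}{(1+\xi/2)^2}=1-\frac{\xi^2}{(2+\xi)^2}\le\exp\big(-(-\xi)_+^2/4\big).$$
Multiplying over $k$ and using (8), we obtain on $G$
$$e^{p^2V/8}\le\frac{\prod_k(1+\xi_k/2)}{\prod_k(1+\xi_k)^{1/2}}\le e^{\Lambda/2}\,\frac{Q_{p/2,J}}{P}.$$
Therefore $\mathbb E_P\exp(\mathbf 1_G\,p^2V/8)\le1+e^{\Lambda/2}\le2e^{\Lambda/2}$. Since $p^{-2}\le e^{4J/\Lambda}$, Jensen's inequality gives
$$\mathbb E_P[\mathbf 1_GV]\le(4\Lambda+6)e^{4J/\Lambda}\le10J\,e^{4+8J/L}\le550\,Je^{8J/L}.$$

Finally, $\mathrm{TV}(P,P_{\mathcal D^k})=\mathbb E_P(1-R_k)_+$, so the sum in the lemma is at most $\mathbb E_PV$. As $V\le K$, inequality (9) completes the proof. ∎

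*Proof of Theorem 6.* Take expectations in Lemma 11. The left side is at least $K/9$, so $K\le9000Je^{8J/L}$. Thus
$$1+K/L\le(1+9000J/L)\,e^{8J/L}\le e^{9008J/L},$$
which means $J\ge\Psi(K)/9008$.

If $\epsilon r<1/4$, then (1) bounds every $\mathrm{TV}(P_{\mathcal D},P_{\mathcal D^k})$ by $e^{1/4}-1+e^{1/4}n\delta<1/3$, a contradiction. Hence $J\le2\epsilon r+1\le6\epsilon r$, and the theorem follows. ∎

### A.4 Theorem 7

*Proof.* The function $\Phi$ increases from $-\infty$ to $\infty$, so $h(d)$ is well defined, and $h(0)=1/(20T)$. Moreover,
$$h(d)\ge H\quad\text{whenever}\quad\epsilon d\ge2\ln(20TH)+8L\ln(1+TH/L).\tag{10}$$

Let $h,h'$ be a speaker's rates on neighboring data sets $\mathcal D,\mathcal D'$. Since $d_k$ is 1-sensitive and both terms of $\Phi$ are increasing, each term changes by at most $\epsilon$. Using $e^x-1\le2x$ on $[0,1]$, we get
$$h/h'\le e^{\epsilon/2},\qquad h'-h\le\frac{\epsilon}{4L}\Big(h+\frac LT\Big).\tag{11}$$

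Call a transcript that is possible on $\mathcal D$ *light* if the rates on $\mathcal D$ of its passing speakers sum to at most $L$. In both modes, the order of speakers on $\mathcal D$ is deterministic. A transcript that is not light passes the whole shortest prefix of speakers with total rate above $L$. This has probability at most $e^{-L}=\delta$.

**(i)** In a light transcript, (11) shows that the passes contribute a likelihood ratio of at most $\exp(\frac{\epsilon}{4L}(L+L))=e^{\epsilon/2}$. The stop, if there is one, contributes
$$\frac{1-e^{-h}}{1-e^{-h'}}\le\max(1,h/h')\le e^{\epsilon/2}.$$
This proves privacy.

The probability that some weak group stops is at most $Kh(0)=1/20$. If $\epsilon r\ge C\Psi(K)$, then (10) gives $h(r)\ge3$. A strong group then passes with probability at most $e^{-3}<1/20$.

**(ii)** By (10), the assumed margin gives $h(r/2-1)\ge2L$. A speaker whose bit differs between $\mathcal D$ and $\mathcal D'$ has $d_k\ge r/2-1$, so it passes in no light transcript. The bits announced in a light transcript are thus the same on both data sets, and the calculation in (i) applies. When all groups are weak or strong, every $d_k$ is zero and every announced bit is correct. The failure probability is at most $Th(0)=1/20$.

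**(iii)** Take an input $z$ and disjoint sets $S_1,\dots,S_b$ that witness $b=\mathsf{bs}(\varphi)$. Merge the learners in each $S_i$, and attach any remaining learners to the first merged one. The result is an FP protocol with $b$ groups. Let $\mathcal D=\mathcal D_z$ and $\mathcal D'=\mathcal D_{z'}$, where $z'$ flips every $S_i$. Then $\mathcal D^i$ flips only $S_i$, so correctness gives $\mathrm{TV}(P_{\mathcal D},P_{\mathcal D^i})\ge1/3$. Theorem 6 now applies.

For the final statements, detection is the OR function, which has $\mathsf{bs}=K$. If $\varphi$ is total and $\mathsf D(\varphi)\ge L^4$, Proposition 2 gives $\mathsf{bs}(\varphi)/L\ge\mathsf D(\varphi)^{1/12}$, so (ii) and (iii) match. ∎

### A.5 Theorem 8

**Lemma 12.** The low-level stage succeeds exactly when $\mathbf w_{k^*}$ is nonzero and within angle $\pi/10$ of $\pm\boldsymbol\theta$. For fixed $\mathbf w_{k^*}$ and uniform $\boldsymbol\theta$, this has probability at most $\beta_m=\frac15\,3^{-(m-2)}$.

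*Proof.* The other groups are independent of $(\mathbf x_{(k^*)},y)$, so their scores do not help. If $\mathbf w_{k^*}=0$, the best error is $1/2$. Otherwise normalize $\mathbf w_{k^*}$, and let $\gamma$ be its angle with $\boldsymbol\theta$. Given the score $a$, the variable $\boldsymbol\theta^\top\mathbf x_{(k^*)}$ is symmetric about $a\cos\gamma$. An optimal prediction is therefore $\mathrm{sign}(a\cos\gamma)$, whose error is $\min(\gamma,\pi-\gamma)/\pi$.

Take $\mathbf w_{k^*}$ along the first axis. Success requires the direction of $(\theta_1,\theta_2)$ to be within $\pi/10$ of that axis, which has probability $1/5$. It also requires the independent event $\theta_1^2+\theta_2^2\ge\cos^2(\pi/10)$. This event is certain for $m=2$. For $m>2$, the sum has law $\mathrm{Beta}(1,(m-2)/2)$, so the event has probability $\sin^{m-2}(\pi/10)\le3^{-(m-2)}$. ∎

*Proof of the lower bounds.* Draw $\boldsymbol\theta$ uniformly.

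*Known group.* Comparing with any fixed data set through (1) gives $2/3\le e^{\epsilon n}\beta_m$. Hence $\epsilon n\ge m-1$. This bound also applies when $k^*$ is unknown.

*Arbitrary FP protocols.* Let $\mathcal D$ have independent uniform labels and features, all independent of $\boldsymbol\theta$. Let $\mathcal D'$ have the same labels, and draw each group of its $i$th record uniformly from the hemisphere $\{\mathbf x:\mathrm{sign}(\boldsymbol\theta^\top\mathbf x)=y_i\}$. Then $\mathcal D^k$ is a sample from the instance $(k,\boldsymbol\theta)$.

The event that $\mathbf w_k$ is within angle $\pi/10$ of $\pm\boldsymbol\theta$ has probability at least $2/3$ on $\mathcal D^k$, and at most $1/5$ on $\mathcal D$. Thus
$$\mathbb E\,\mathrm{TV}(P_{\mathcal D},P_{\mathcal D^k})\ge7/15\qquad\text{for every }k.$$
Under pure privacy, Corollary 4 gives $\epsilon n\ge7K/15$. Under approximate privacy, Theorem 6 with $r=n$ gives $\epsilon n\ge c\Psi(K)$.

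*One-shot protocols.* Fix the labels and the public coin. Let $\lambda_k$ be the supremum of learner $k$'s log-likelihood ratio over its possible messages and all pairs of values of $\mathcal F_k$. Messages and inputs can be chosen separately for each learner, so (1) and (2) give $\sum_k\lambda_k\le\epsilon n$.

Draw $k^*$ uniformly. It is independent of the labels and the coin, so $\lambda_{k^*}\le10\epsilon n/K$ with probability at least $9/10$. On this event, replacing $\mathcal F_{k^*}$ by a fixed value changes transcript probabilities by a factor of at most $e^{10\epsilon n/K}$. After the replacement, $k^*$ and the transcript are jointly independent of $\boldsymbol\theta$. Therefore
$$2/3\le1/10+e^{10\epsilon n/K}\beta_m,$$
which gives $n\ge(m-1)K/(10\epsilon)$. ∎

*Proof of the upper bounds.* Let $\mathcal H$ be a net of the sphere with angular radius $\pi/100$ and size at most $e^{Cm}$. Let $a_k(\mathbf w)$ count the records on which $\mathrm{sign}(\mathbf w^\top\mathbf x_{(k)})=y$, and put $s_k=\max_{\mathbf w\in\mathcal H}a_k(\mathbf w)$. These statistics are 1-sensitive.

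Suppose $n\ge C(m+\ln K)$. By Hoeffding's inequality, with probability at least $0.99$ all $a_k(\mathbf w)/n$ for $\mathbf w\in\mathcal H$ are within $0.01$ of their means. Then $s_{k^*}\ge0.98n$, while $s_k\le0.51n$ for $k\ne k^*$. If $k^*$ is known, only that group is needed and the term $\ln K$ can be dropped.

Let learner $k^*$ run the exponential mechanism on $\mathcal H$ with budget $\epsilon'\ge Cm/n$. By Proposition 1, with probability at least $0.99$ its output has score at least $0.97n$, and hence error at most $0.04$. Taking $\epsilon'=\epsilon$ gives the first row. Letting every learner use $\epsilon'=\epsilon/K$ gives the second. Running the mechanism on $\{1,\dots,K\}\times\mathcal H$ gives the last.

For interactive protocols, spend $\epsilon/2$ on finding $k^*$, with $t=0.51n$ and $r=0.47n$. The selected learner then uses $\epsilon'=\epsilon/2$, and the other models are set to zero. Under approximate privacy, Theorem 7(i) performs the search once $n\ge C\Psi(K)/\epsilon$.

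Under pure privacy, Lemma 9 reduces the search to finding the single one in $z$ with $O(K)$ noisy queries. A standard sequential test does this. Let $b=\lceil\log_2(32K)\rceil$, and examine the groups in order. Query group $k$ until its counter $W_k$ reaches $-5$ or $b$. Discard the group in the first case, and select it in the second.

The process $2^{W_k}$ is a martingale for a weak group, and $2^{-W_k}$ is one for the strong group. So each weak group is selected with probability at most $1/(32K)$, and the strong group is discarded with probability at most $1/32$. The drift has magnitude $1/3$, so the expected number of queries is at most $15K+3b$. Aborting at sixteen times this number leaves a total search error of at most $1/8$.

Thus $n\ge CK/\epsilon$ suffices for the search. Under either privacy notion, the overall success probability is at least $1-1/8-0.02>2/3$. ∎
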